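# A Sharp Threshold for Nonconvex–Nonconcave Minimax Optimization beyond Lipschitz Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized smoothness allows the Hessian to grow with the gradient. In minimax optimization it is usually paired with strong concavity in the inner variable. We relax concavity in the same way as smoothness, assuming only $\nabla^2_{yy}\mathcal L\preceq(-\mu+M\|\nabla_y\mathcal L\|)I$ with $\mu>0$. When the inner feasible set is an intersection of balls of radius $R$, the threshold for tractability is $MR=1$.

For $MR<1$, the inner problem has a unique KKT point and satisfies a global Polyak–Łojasiewicz inequality. If the primal function is bounded below and the noise has bounded variance, a single-loop method with batch size one reaches expected primal gradient norm $\epsilon$ in $\mathcal O(\epsilon^{-4})$ oracle calls, from any dual starting point. For $MR>1$, already on a ball, finding sufficiently accurate stationary points takes exponentially many queries.

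For objectives on a ball that are $(0,L_1)$-smooth in $y$ and bounded below at its center, we also determine the best dimension-free accuracy exactly. It is governed by the equation $\omega=\sin(L_1R\,\omega)$.

## 1 Introduction

We study the stochastic minimax problem

$$
\min_{x\in\mathbb R^n}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=\mathbb E_{\xi\sim\mathcal P}[l(x,y;\xi)],\tag{1}
$$

where $\mathcal Y\subset\mathbb R^m$ is compact and convex, and $\mathcal L$ need be neither convex in $x$ nor concave in $y$. The goal is a stationary point of the primal function $\Phi(x):=\max_{y\in\mathcal Y}\mathcal L(x,y)$, which is defined by the *global* inner maximum. Adversarial training [11] is a standard source of such problems.

Under Lipschitz smoothness and strong concavity, problem (1) is well understood. Stochastic gradient descent ascent needs $\mathcal O(\epsilon^{-4})$ oracle calls [9], and the dependence on the condition number has been sharpened from above [22] and from below [21, 23]. Without concavity, Bernasconi et al. [3] show that even first-order equilibria require exponentially many queries. Positive results therefore need structure. Some postulate a Polyak–Łojasiewicz (PL) or Kurdyka–Łojasiewicz inequality for the inner problem [8, 10, 13, 19]. Sinha et al. [16] subtract a quadratic penalty that dominates the global smoothness constant. Ostrovskii et al. [14] let the diameter of $\mathcal Y$ shrink with $\epsilon$.

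Global smoothness constants are often unavailable, which led Zhang et al. [20] to the $(L_0,L_1)$-smoothness condition. Xian et al. [18] bring generalized smoothness to strongly concave minimax problems. For the same type of problem, Gao and Liu [6] propose the normalized momentum method NSGDA-M. They prove an $\mathcal O(\epsilon^{-4}\log(1/(\epsilon\delta)))$ high-probability bound under light-tailed noise, and an $\mathcal O(T^{-1/7})$ expected rate when the primal gradients stay bounded along the iterates. Both results need a warm start and a uniform bound on $\|\nabla_y\mathcal L\|$ at the inner maximizer.

The two structural assumptions in this line of work pull against each other. In adversarial training, strong concavity comes from a penalty that dominates the curvature of the loss. If that curvature grows with the gradient, no fixed penalty is guaranteed to dominate it. What survives is

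$$
\nabla^2_{yy}\mathcal L(x,y)\preceq\bigl(-\mu+M\|\nabla_y\mathcal L(x,y)\|\bigr)I,\tag{2}
$$

which imposes concavity only where the gradient is small. We call (2) *generalized concavity* and determine how large $M$ may be. Let $\mathcal Y$ be an intersection of balls of radius $R$, and let $\mathcal L$ be generalized smooth.

- **Below the threshold.** If $\mu>0$ and $MR<1$, the inner problem has a unique KKT point and satisfies a global PL inequality (Theorem 3.2). If $\Phi$ is bounded below, a doubly normalized variant of NSGDA-M attains the optimal $\epsilon^{-4}$ order in expectation under bounded variance (Theorem 3.4). It needs no warm start and no bound on either gradient.
- **Above the threshold.** If $m\ge2$ and $MR>1$ for the smallest admissible $R$, non-global KKT points occur, whatever the shape of $\mathcal Y$ (Proposition 4.1). On a ball, exponentially many queries are needed at small accuracy. This holds for primal stationarity (Theorem 4.2) and, for deterministic algorithms, even for first-order equilibria (Theorem 4.3).
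- **The exact transition.** Suppose $\mathcal Y$ is a ball, $\mathcal L$ is $(0,L_1)$-smooth in $y$, and $\mathcal L(\cdot,0)$ is bounded below. With no concavity assumption, we find the smallest primal gradient norm that a dimension-free algorithm can guarantee, including its constant (Theorems 3.6 and 4.2). It is zero for $L_1R\le1$ and then grows like $\sqrt{L_1R-1}$.

The idea that curvature of the feasible set can compensate for nonconvexity goes back to Vial [17] and Polyak [15]. Closest to our inner analysis, Balashov, Polyak and Tremba [2] prove global linear convergence of the Frank–Wolfe method on strongly convex sets when the gradient norm dominates $R$ times a Lipschitz constant of the gradient. Condition (2) is instead pointwise and one-sided. The gradient may vanish or vary by exponentially large factors over $\mathcal Y$, and the Frank–Wolfe map need not contract. Our main tool is a Frank–Wolfe gap weighted by the depth of a point in $\mathcal Y$.

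The positive results require a curved feasible set. They do not cover the simplex or the whole space, which [6] treats under strong concavity. Our bounds are polynomial in the condition numbers, and we do not optimize the degree.

Section 2 gives the algorithm and the assumptions. Section 3 describes the inner landscape and proves the upper bounds, below the threshold in Subsection 3.1 and at or above it in Subsection 3.2. Section 4 proves the lower bounds.

**Notation.** Norms are Euclidean, $u=(x,y)$, $t_+=\max\{t,0\}$, and $0/0=0$. We write $B(c,r)$ for a closed ball, $N_{\mathcal Y}(y)$ for the normal cone, $H_{\mathcal Y}(v)=\max_{y\in\mathcal Y}\langle v,y\rangle$ for the support function, and $\partial\Phi$ for the Clarke subdifferential. For a map $F$, let $\operatorname{lip}F(u)=\limsup_{u'\to u}\|F(u')-F(u)\|/\|u'-u\|$. A KKT point of $\mathcal L(x,\cdot)$ is a point $y$ with $\nabla_y\mathcal L(x,y)\in N_{\mathcal Y}(y)$.

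## 2 Preliminaries and Algorithm

Let $G_x,G_y$ be stochastic estimates of the partial gradients. The constants $\mu$ and $R$ below come from Assumptions 3 and 4.

> **Algorithm 1** (Doubly normalized gradient descent ascent with momentum)
>
> **Input:** $T_0,T$, stepsizes $\eta,\alpha$, averaging weight $\tau\in(0,1]$.
>
> **Initialization:** $x^{-T_0}=x^0$, any $y^{-T_0}\in\mathcal Y$, and $m^{-1}=0$.
>
> **For** $t=-T_0,\dots,T-1$:
>
> 1. Draw $\xi^t$. Set $v^t=(1-\tau)v^{t-1}+\tau G_y(u^t,\xi^t)$, except that $v^{-T_0}=G_y(u^{-T_0},\xi^{-T_0})$.
> 2. Set $y^{t+1}=\operatorname{proj}_{\mathcal Y}\left(y^t+\dfrac{\alpha v^t}{\mu+\|v^t\|/R}\right)$.
> 3. If $t<0$, set $x^{t+1}=x^t$. Otherwise set $m^t=(1-\tau)m^{t-1}+\tau G_x(u^t,\xi^t)$ and $x^{t+1}=x^t-\eta\,m^t/\|m^t\|$.
>
> **Output:** $\hat x$ drawn uniformly from $x^0,\dots,x^{T-1}$.

Step 3 is the primal update of NSGDA-M [6], which builds on [4]. Steps 1 and 2 are a form of the normalized projected ascent used to construct adversarial examples [5, 11]. The $T_0$ initial dual steps are counted in all bounds.

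**Assumption 1.** $\Phi(x^0)-\inf\Phi\le\Delta<\infty$.

**Assumption 2 (Generalized smoothness).** $\mathcal L$ has a locally Lipschitz gradient on $\mathbb R^n\times\mathcal Y$, and on this set

$$
\operatorname{lip}\nabla_i\mathcal L(u)\le L_{i,0}+L_{i,1}\|\nabla_i\mathcal L(u)\|,\qquad i\in\{x,y\}.
$$

**Assumption 3 (Generalized concavity).** There are $\mu>0$ and $M\ge0$ such that, for all $x$, all $y\in\mathcal Y$ and all $d\in\mathcal Y-y$,

$$
\limsup_{t\downarrow0}\frac{\langle\nabla_y\mathcal L(x,y+td)-\nabla_y\mathcal L(x,y),d\rangle}{t}\le\bigl(-\mu+M\|\nabla_y\mathcal L(x,y)\|\bigr)\|d\|^2 .
$$

We also allow $\mu=0$ if $L_{y,0}=0$ and $\nabla_y\mathcal L$ never vanishes.

**Assumption 4.** $\mathcal Y$ is $R$-strongly convex, that is, a nonempty intersection of closed balls of radius $R$.

**Assumption 5.** Let $\zeta_i^t=G_i(u^t,\xi^t)-\nabla_i\mathcal L(u^t)$ for $i\in\{x,y\}$, and let $\mathcal F_t$ be the history before $\xi^t$ is drawn. Then $\mathbb E[\zeta_i^t\mid\mathcal F_t]=0$ and $\mathbb E[\|\zeta_i^t\|^2\mid\mathcal F_t]\le\sigma^2$.

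Assumption 2 is the infinitesimal form of the blockwise condition in [6] and is implied by it. Assumption 3 is (2) written without second derivatives. Assumption 4 gives the supporting principle [2, 17]: $\mathcal Y\subseteq B(y-Rw,R)$ for every $y\in\mathcal Y$ and every unit $w\in N_{\mathcal Y}(y)$. Equivalently,

$$
\langle w,y'-y\rangle\le-\frac{\|w\|}{2R}\|y'-y\|^2\qquad\text{for } y,y'\in\mathcal Y,\ w\in N_{\mathcal Y}(y).\tag{3}
$$

Assumption 3 covers the following cases.

1. Strongly concave objectives satisfy it with $M=0$.
2. Let $f$ be any loss satisfying Assumption 2 with $y$-constants $(L_0,L_1)$, and let $\mathcal L=f-\frac\gamma2\|y\|^2$ on $B(0,R)$. If $L_0/\gamma+L_1R<1$, we may take $M=L_1$ and $\mu=\gamma(1-L_1R)-L_0$. For $L_1=0$ this is the condition of [16].
3. If $L_{y,0}=0$ and $\nabla_y\mathcal L\ne0$, it holds with $\mu=0$ and $M=L_{y,1}$, with no penalty. An example is the logistic loss of a score with bounded first and second derivatives whose $y$-gradient is bounded away from zero.

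We set

$$
\theta:=MR,\qquad K:=\max\{1,\ L_{y,0}/\mu,\ L_{y,1}R\},\qquad \kappa:=\frac1{1-\theta}\quad(\theta<1).
$$

The symbols $C,C_0,C_1,\dots\ge1$ denote quantities bounded by universal polynomials in $K$ and $\kappa$. The value of $C$ may change between occurrences.

## 3 Convergence Analysis

Replacing $\mathcal L(u)$ by $\mathcal L(Ru)$ preserves $\theta$, $K$ and the form of Algorithm 1. We therefore take $R=1$ in all proofs, and in the statements of Lemmas 3.1, 3.3 and 3.5 and Theorem 3.2. Write

$$
g=\nabla_y\mathcal L,\qquad \lambda=\mu+\|g\|>0,\qquad D=\Phi-\mathcal L,\qquad S=\operatorname{dist}(g,N_{\mathcal Y}(y))\le\lambda .
$$

Assumption 2 then gives $\operatorname{lip}g\le K\lambda$.

**Lemma 3.1.** Under Assumption 2, let $d=\|u'-u\|$.

(a) $\lambda(u')\le e^{Kd}\lambda(u)$ and $\|g(u')-g(u)\|\le(e^{Kd}-1)\lambda(u)$.

(b) $\|\nabla_x\mathcal L(u')-\nabla_x\mathcal L(u)\|\le(L_{x,0}+L_{x,1}\|\nabla_x\mathcal L(u)\|)\int_0^de^{L_{x,1}s}\,ds$.

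(c) If $x'=x$, then $\|\nabla\mathcal L(u')-\nabla\mathcal L(u)\|\le2(e^{Kd}-1)\lambda(u)$.

*Proof.* Parts (a) and (b) are Grönwall's inequality along the segment from $u$ to $u'$. For (c), let $y_s=y+s(y'-y)$. For a unit vector $p$,

$$
\langle\nabla_x\mathcal L(u')-\nabla_x\mathcal L(u),p\rangle=\lim_{t\downarrow0}\frac1t\int_0^1\langle g(x+tp,y_s)-g(x,y_s),y'-y\rangle\,ds\le Kd\int_0^1\lambda(x,y_s)\,ds .
$$

Now apply (a) to this bound and to the $y$-block. ∎

Define the Frank–Wolfe gap and the depth by

$$
\Gamma(x,y)=\max_{z\in\mathcal Y}\langle g(x,y),z-y\rangle,\qquad h(y)=\inf\{1-\|y-c\|^2:\ \mathcal Y\subseteq B(c,1)\}\in[0,1].
$$

The function $h$ is continuous. Each quadratic in the infimum is nonnegative on $\mathcal Y$, so for $y,z\in\mathcal Y$ and $t\in[0,1]$,

$$
h(y+t(z-y))\ge(1-t)h(y)+t(1-t)\|z-y\|^2 .\tag{4}
$$

If $g\neq0$ and $z$ attains $\Gamma$, the supporting principle allows the center $c=z-g/\|g\|$. This gives

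$$
\Gamma\ge\tfrac12\|g\|\bigl(h(y)+\|z-y\|^2\bigr).\tag{5}
$$

**Theorem 3.2.** Suppose Assumptions 2–4 hold with $\theta<1$.

(a) For every $x$, the function $\mathcal L(x,\cdot)$ has exactly one KKT point on $\mathcal Y$, its global maximizer $y^*(x)$. The map $y^*$ is $8K\kappa$-Lipschitz, and $\Phi$ is $C^1$ with $\nabla\Phi(x)=\nabla_x\mathcal L(x,y^*(x))$.

(b) $D\le\kappa\,\Gamma\,h^{-\theta/2}$ wherever $h>0$.

(c) With $\lambda^*=\lambda(x,y^*(x))$,

$$
D\le CS^2/\lambda\le C\lambda,\qquad \lambda^*\|y-y^*(x)\|^2\le CD,\qquad \lambda^*\le C\lambda .
$$

(d) $\|\nabla\mathcal L(x,y)-\nabla\mathcal L(x,y^*(x))\|\le C(\sqrt{\lambda^*D}+D)$. In particular, $\lambda\le C(\lambda^*+D)$.

*Proof.* Fix $x$ and write $\phi=\mathcal L(x,\cdot)$. Put $r_0=1/(8K\kappa)$ and $s_0=r_0/(8\kappa)$.

**Step 1: a local inequality.** Let $d=\|y'-y\|\le r_0$, and evaluate $g,\lambda,S$ at $y$. By Lemma 3.1(a), the gradient norm on the segment $[y,y']$ is at most $\|g\|+\lambda/(4\kappa)$. The second derivative of $\phi$ along this segment is therefore at most

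$$
-\mu+\theta\|g\|+\frac{\lambda}{4\kappa}\le\|g\|-\frac{3\lambda}{4\kappa}.
$$

Applying (3) to the normal vector nearest to $g$ gives $\langle g,y'-y\rangle\le Sd-\frac12(\|g\|-S)d^2$. In Taylor's formula the two terms $\frac12\|g\|d^2$ cancel, and

$$
\phi(y')-\phi(y)\le2Sd-\frac{\lambda}{4\kappa}d^2 .\tag{6}
$$

**Step 2: uniqueness.** We use the standard basin argument. By (6), distinct KKT points are more than $r_0$ apart. Let $\Pi(y)=\operatorname{proj}_{\mathcal Y}(y+tg(y))$, where $t>0$ is less than the inverse Lipschitz constant of $g$ on $\mathcal Y$ and so small that $\Pi$ moves every point by less than $r_0/2$. Then $\Pi$ is continuous, does not decrease $\phi$, and each of its orbits accumulates at a KKT point.

For a KKT point $\bar y$, let

$$
U_{\bar y}=\left\{y\in\mathcal Y:\ \|y-\bar y\|<r_0/2,\ \ \phi(y)>\phi(\bar y)-\lambda(\bar y)r_0^2/(16\kappa)\right\}.
$$

These sets are relatively open and pairwise disjoint, and (6) shows that each is invariant under $\Pi$. Hence the sets $\bigcup_{k\ge0}\Pi^{-k}(U_{\bar y})$ form a disjoint open cover of the connected set $\mathcal Y$. There is thus only one KKT point $y^*$, and it is the global maximizer.

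Now suppose $S(y)<s_0\lambda(y)$. By (6), a maximizer of $\phi$ over $\mathcal Y\cap B(y,r_0)$ lies within $8\kappa S/\lambda<r_0$ of $y$. It is a local maximizer on $\mathcal Y$, so it equals $y^*$. Consequently

$$
S<s_0\lambda\quad\Longrightarrow\quad\|y-y^*\|\le\frac{8\kappa S}{\lambda}<r_0\quad\text{and}\quad D\le\frac{4\kappa S^2}{\lambda}.\tag{7}
$$

As $x'\to x$, Lemma 3.1(a) bounds the ratio $S/\lambda$ at $(x',y^*(x))$ by $(K+o(1))\|x'-x\|$. By (7), $\operatorname{lip}y^*\le8K\kappa$ everywhere. Danskin's theorem completes (a).

**Step 3: the weighted gap.** For $\theta=0$, part (b) follows from concavity, so let $\theta>0$. Fix $k>\kappa$ and define

$$
\Psi=\phi+k\,\Gamma h^{-\theta/2}.
$$

The second term is read as $0$ where $\Gamma=0$, and as $+\infty$ where $h=0<\Gamma$. Then $\Psi$ is lower semicontinuous and finite at $y^*$. Let $y$ minimize $\Psi$ over $\mathcal Y$, and suppose that $\Gamma(y)>0$.

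Then $h(y)>0$ and $g(y)\ne0$. By (3), the point $z$ attaining $\Gamma$ is unique, so $H_{\mathcal Y}$ is differentiable at $g(y)$ with gradient $z$. Put $d=z-y$, $y_t=y+td$ and $\varrho=\|d\|^2/h(y)$. Assumption 3 and (5) give

$$
\begin{aligned}
\Gamma(y_t)&=(1-t)\langle g(y_t),d\rangle+o(t)\\
&\le\Gamma+t\bigl(\theta\|g\|\|d\|^2-\Gamma\bigr)+o(t)\\
&\le\Gamma\left[1+t\left(\frac{2\theta\varrho}{1+\varrho}-1\right)\right]+o(t).
\end{aligned}
$$

By (4), $h(y_t)\ge h(y)[1+t(\varrho-1)]+o(t)$. Since $4\varrho\le(1+\varrho)^2$,

$$
\frac{2\theta\varrho}{1+\varrho}-1-\frac\theta2(\varrho-1)\le\theta-1 .
$$

Hence $\Gamma h^{-\theta/2}$ is multiplied by at most $1-t/\kappa+o(t)$, while $\phi$ increases by $t\Gamma+o(t)$. As $h\le1$,

$$
\Psi(y_t)\le\Psi(y)+t\,\Gamma\,(1-k/\kappa)+o(t),
$$

which contradicts minimality. So $\Gamma(y)=0$, which means $y=y^*$ and $\min\Psi=\phi(y^*)$. Letting $k\downarrow\kappa$ proves (b).

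**Step 4: the PL inequality and quadratic growth.** We may assume that $\mathcal Y$ is not a point. Given $y$, let $z\in\mathcal Y$ be farthest from $y$, at distance $\ell\le2$, and let $y'=y+(z-y)/(2K)$. Then $\|y'-y\|\le1/K$, so $\|g\|\le e\lambda(y)$ on $[y,y']$.

By (4), $h(y')\ge\ell^2/(4K)$. Since $\operatorname{diam}\mathcal Y\le2\ell$, also $\Gamma(y')\le2e\ell\lambda(y)$. Part (b) at $y'$ and $h^{-\theta/2}\le h^{-1/2}$ give

$$
D(y)\le e\lambda(y)+4e\kappa\sqrt K\,\lambda(y)\le C\lambda(y).
$$

This proves $D\le CS^2/\lambda$ when $S\ge s_0\lambda$, and (7) covers the other case.

If the set $\{y\in\mathcal Y:\|y-y^*\|\ge r_0\}$ is nonempty, the maximum of $\phi$ over it is attained at distance exactly $r_0$. Otherwise there would be a second KKT point. Together with (6) at $y^*$, this gives

$$
D(y)\ge\frac{\lambda^*}{4\kappa}\min\{\|y-y^*\|,r_0\}^2 .
$$

Since $\operatorname{diam}\mathcal Y\le2$, the second claim of (c) follows. The third follows from Lemma 3.1(a) if $\|y-y^*\|\le r_0$, and from $\lambda^*\le CD\le C\lambda$ otherwise.

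**Step 5: comparison of gradients.** We use a penalization in the style of Ekeland's principle. Fix $y$, put $\varepsilon_0=s_0/(4K)$, and let $\hat y$ maximize

$$
y'\mapsto\phi(y')-\varepsilon_0\|\nabla\mathcal L(x,y')-\nabla\mathcal L(x,y)\|
$$

over $\mathcal Y$. By Lemma 3.1(c), every feasible unit direction $p$ at $\hat y$ satisfies $\langle g(\hat y),p\rangle\le2K\varepsilon_0\lambda(\hat y)$. Hence $S(\hat y)\le s_0\lambda(\hat y)/2$, and (7) gives $\|\hat y-y^*\|<r_0$.

Comparing $\hat y$ with $y'=y$ gives

$$
D(\hat y)\le D(y),\qquad \|\nabla\mathcal L(x,\hat y)-\nabla\mathcal L(x,y)\|\le D(y)/\varepsilon_0 .
$$

By Lemma 3.1(c) and part (c),

$$
\|\nabla\mathcal L(x,\hat y)-\nabla\mathcal L(x,y^*)\|\le4K\lambda^*\|\hat y-y^*\|\le C\sqrt{\lambda^*D(y)} .
$$

Adding the two gradient bounds proves (d). ∎

Part (b) certifies the global maximum from a single gradient. On $B(0,R)$, for instance, it gives

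$$
\Phi(x)\le\mathcal L(x,0)+\frac{R\,\|\nabla_y\mathcal L(x,0)\|}{1-MR}.
$$

### 3.1 Convergence below the threshold

Define the averaged noises by $n_i^t=(1-\tau)n_i^{t-1}+\tau\zeta_i^t$, starting from $n_x^{-1}=0$ and $n_y^{-T_0}=\zeta_y^{-T_0}$. The next lemma holds for every realization of the noise. It replaces the stopping-time localization of [6, 18], so there is no failure event to account for.

**Lemma 3.3.** Suppose Assumptions 2–4 hold with $\theta<1$. There are $C_1,C_2$ with the following property. Let $\rho,\tau\in(0,1]$ and

$$
\alpha=\frac{\tau}{80K},\qquad \eta=\frac{\rho\tau}{C_1},\qquad T_0\ge\frac{C_1}{\tau}\log\frac{e}{\rho\tau},\qquad c=\frac{\tau}{C_2}.
$$

Put $Q_t^2=c\sum_{s=-T_0}^{t-1}(1-c)^{t-1-s}\|n_y^s\|^2$. Then $(1-c)^{T_0-1}\le\tau$, and for every $t\ge0$,

$$
\|y^t-y^*(x^t)\|\le C\rho\qquad\text{or}\qquad\|\nabla_x\mathcal L(u^t)-\nabla\Phi(x^t)\|\le CQ_t .
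$$

*Proof.* We choose $C_1$ last and sufficiently large. No other constant depends on it. A subscript $t$ on $g,\lambda,\lambda^*,D$ means evaluation at $u^t$.

Let $a_t=\|y^{t+1}-y^t\|/\alpha\le1$. Since $\eta\le\alpha$, we have $\|u^{t+1}-u^t\|\le2\alpha$. Within this distance of $u^t$, the function $\lambda$ differs from $\lambda_t$ by a factor of at most $e^{\tau/40}<1.03$.

*Momentum lag.* Let $b_t=v^t-n_y^t-g_t$ and $B_t=\|b_t\|^2/\lambda_t$. Then $b_{-T_0}=0$ and $b_{t+1}=(1-\tau)(b_t+g_t-g_{t+1})$. By convexity,

$$
\|b_{t+1}\|^2\le(1-\tau)\|b_t\|^2+\|g_{t+1}-g_t\|^2/\tau .
$$

Using $\operatorname{lip}g\le K\lambda$ and $K\alpha=\tau/80$, we obtain

$$
\frac{B_{t+1}}K\le\left(1-\frac\tau2\right)\frac{B_t}K+\frac{\alpha\lambda_t}{40}\left(a_t^2+\frac{\eta^2}{\alpha^2}\right).\tag{8}
$$

*Dual step.* Let $D^+=D(x^t,y^{t+1})$ and $E_t=\min\{\lambda_t,\|v^t-g_t\|^2/\lambda_t\}$. We claim that

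$$
D^+\le D_t-\frac\alpha4\lambda_ta_t^2+9\alpha E_t,\qquad D^+\le C_0(\lambda_ta_t^2+E_t).\tag{9}
$$

If $\|v^t-g_t\|>\lambda_t/2$, then $E_t\ge\lambda_t/4$. In this case (9) follows from $D^+\le D_t+2\alpha\lambda_t$ and $D^+\le C\lambda_t$.

Otherwise $\hat\lambda:=\mu+\|v^t\|$ lies in $[\lambda_t/2,3\lambda_t/2]$, and the projection gives

$$
v^t-\hat\lambda(y^{t+1}-y^t)/\alpha\in N_{\mathcal Y}(y^{t+1}).
$$

Thus $\langle v^t,y^{t+1}-y^t\rangle\ge\alpha\lambda_ta_t^2/2$, and

$$
D_t-D^+\ge\alpha\left(\tfrac12\lambda_ta_t^2-\|v^t-g_t\|a_t-K\alpha\lambda_ta_t^2\right)\ge\alpha\left(\tfrac14\lambda_ta_t^2-2E_t\right).
$$

The same inclusion gives $S(x^t,y^{t+1})\le2\lambda_ta_t+\|v^t-g_t\|$. Theorem 3.2(c) then yields the second half of (9).

Set $c_1=\alpha/(16C_0)$ and $\nu_t=\min\{\lambda_t,\|n_y^t\|^2/\lambda_t\}$. Since $E_t\le2B_t+2\nu_t$, the two parts of (9) imply

$$
(1+2c_1)D^+\le D_t-\frac\alpha8\lambda_ta_t^2+20\alpha(B_t+\nu_t).\tag{10}
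$$

*Primal step.* Put $c=c_1/16$, which defines $C_2$. By Lemma 3.1(a) and Theorem 3.2(a), $\log\lambda^*$ is $C$-Lipschitz in $x$. For large $C_1$, it therefore changes by at most $c$ along $[x^t,x^{t+1}]$.

On this segment, Theorem 3.2(d) and Young's inequality bound the gradient of $D(\cdot,y^{t+1})$ by $C(D+\rho^2\lambda_t^*)/\rho$. Since $\eta/\rho=\tau/C_1$, Grönwall's inequality gives

$$
D_{t+1}\le(1+c_1)D^++c_1\rho^2\lambda_t^*.\tag{11}
$$

*Combination.* Let $W_t=D_t+B_t/K$. Multiply (8) and (11) by $1+c_1/2$, add them, and insert (10). The term $20\alpha B_t$ is absorbed because $\tau/(4K)=20\alpha$, and the terms in $a_t^2$ have a nonpositive sum. Hence

$$
\left(1+\frac{c_1}2\right)W_{t+1}\le W_t+20\alpha\nu_t+2c_1\rho^2\lambda_t^*+\frac{\lambda_t\eta^2}{20\alpha}.
$$

Since $\lambda_t\le C(\lambda_t^*+D_t)$, the last term is at most $\frac{c_1}4(\rho^2\lambda_t^*+D_t)$ for large $C_1$. Therefore

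$$
W_{t+1}\le(1-2c)W_t+Cc\,(\rho^2\lambda_t^*+\nu_t).
$$

We have $\lambda_s^*/\lambda_t^*\le e^{c|t-s|}$ and $(1-2c)e^c\le1-c$. Also $W_{-T_0}\le C\lambda_{-T_0}\le Ce^{2K}\lambda^*_{-T_0}$. Taking $C_1\ge2KC_2$ gives $(1-c)^{T_0}\le e^{-2K}\rho^2\tau^2$, which implies the first assertion. Unrolling the recursion gives, for $t\ge0$,

$$
D_t\le C(\rho^2\lambda_t^*+Z_t),\qquad Z_t:=c\sum_{s=-T_0}^{t-1}(1-2c)^{t-1-s}\nu_s .
$$

From $\nu_s\le\|n_y^s\|$ and Jensen's inequality, $Z_t\le Q_t$. From $\nu_s\le C\|n_y^s\|^2/\lambda_s^*$, we get $\lambda_t^*Z_t\le CQ_t^2$.

If $Z_t\le\rho^2\lambda_t^*$, Theorem 3.2(c) gives the first alternative. Otherwise $D_t\le CZ_t$, and Theorem 3.2(d) gives the second. ∎

**Theorem 3.4.** Suppose Assumptions 1–5 hold with $MR<1$. Given $\epsilon>0$, let $L_\epsilon=L_{x,0}+\epsilon(L_{x,1}+1/R)$. For a suitable $C_3$, choose

$$
\rho=\frac{\epsilon}{C_3RL_\epsilon},\qquad \tau=\min\left\{1,\frac{\epsilon^2}{C_3^2\sigma^2}\right\},\qquad \alpha=\frac\tau{80K},\qquad \eta=\frac{R\rho\tau}{C_1},
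$$

$$
T_0=\left\lceil\frac{C_1}\tau\log\frac e{\rho\tau}\right\rceil,\qquad T=\left\lceil\frac1\tau+\frac{30\Delta}{\eta\epsilon}\right\rceil .
$$

(a) For every dual starting point, $\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(x^t)\|\le\epsilon$. The number of oracle calls is

$$
T_0+T\le C\left(1+\frac{\sigma^2}{\epsilon^2}\right)\left(\frac{L_\epsilon\Delta}{\epsilon^2}+\log\Bigl(2+\frac{RL_\epsilon+\sigma}{\epsilon}\Bigr)\right).
$$

(b) Suppose also that $\mathbb E[\exp(\|\zeta_i^t\|^2/\sigma^2)\mid\mathcal F_t]\le e$, and let $\delta\in(0,1)$. Replace $\sigma^2$ by $\sigma^2\log(e/\delta)$ in the parameters and in the bound. Then $\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(x^t)\|\le\epsilon$ with probability at least $1-\delta$.

*Proof.* Write $p_t=\|\nabla\Phi(x^t)\|$ and $\Lambda_t=L_{x,0}+L_{x,1}p_t$. We choose $C_3$ last. Since $\rho L_{x,1}\le1/C_3$, Lemma 3.1(b) and Theorem 3.2(a) give

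$$
\|\nabla\Phi(x)-\nabla\Phi(x^t)\|\le C\Lambda_t\|x-x^t\|\qquad\text{whenever }\|x-x^t\|\le\rho .\tag{12}
$$

Lemmas 3.1(b) and 3.3 give

$$
\delta_t:=\|\nabla_x\mathcal L(u^t)-\nabla\Phi(x^t)\|\le C(\rho\Lambda_t+Q_t).
$$

As in [4, 6], inequality (12) and the normalized step imply

$$
\Phi(x^{t+1})\le\Phi(x^t)-\eta p_t+2\eta\|m^t-\nabla\Phi(x^t)\|+C\Lambda_t\eta^2 .\tag{13}
$$

Let $r_t=m^t-n_x^t-\nabla\Phi(x^t)$. The momentum recursion gives $\|r_0\|\le p_0+\tau\delta_0$ and

$$
\|r_{t+1}\|\le(1-\tau)\|r_t\|+C\eta\Lambda_t+\tau\delta_{t+1}.
$$

With sums over $0\le t<T$, it follows that

$$
\sum\|r_t\|\le p_0/\tau+C\sum(\rho\Lambda_t+Q_t).
$$

To bound $p_0$, apply (12) to a steepest descent step of length $s=\eta/\tau\le\rho$ from $x^0$. This gives $\Delta\ge sp_0/2-CL_{x,0}s^2$. Since $T\ge1/\tau$,

$$
p_0/\tau\le2\Delta/\eta+C\rho L_{x,0}T .
$$

Summing (13) now yields

$$
\sum p_t\le\frac{5\Delta}\eta+C\rho\sum\Lambda_t+C\sum(\|n_x^t\|+Q_t).
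$$

For large $C_3$, we have $C\rho L_{x,1}\le1/2$ and $2C\rho L_{x,0}\le\epsilon/3$. So, for every realization,

$$
\frac1T\sum p_t\le\frac{2\epsilon}3+\frac CT\sum(\|n_x^t\|+Q_t).\tag{14}
$$

By orthogonality of martingale differences,

$$
\mathbb E\|n_x^t\|^2\le\tau\sigma^2,\qquad \mathbb E\|n_y^s\|^2\le\sigma^2\bigl(\tau+(1-\tau)^{2(s+T_0)}\bigr).
$$

Since $c\le\tau$, for $t\ge0$ we obtain

$$
\mathbb EQ_t^2\le\sigma^2\tau+\sigma^2c\,(1-c)^{T_0-1}\sum_{j\ge0}(1-\tau)^j\le2\tau\sigma^2 .
$$

The last term of (14) therefore has mean at most $C\sigma\sqrt\tau\le\epsilon/3$. This proves (a).

For (b), we use the Euclidean case of [7, Theorem 2.1]. For deterministic weights $w_s$, the normalized sum $\|\sum_sw_s\zeta_i^s\|/(\sigma\|w\|)$ has a sub-Gaussian tail with universal constants. Its $L^q$ norm is thus $\mathcal O(\sqrt q)$ for $q\ge2$.

Repeating the last computation with Minkowski's inequality in $L^{q/2}$ shows that $\|n_x^t\|$ and $Q_t$ have $L^q$ norm $\mathcal O(\sigma\sqrt{q\tau})$. The same bound holds for their time average. Markov's inequality with $q=\max\{2,\log(1/\delta)\}$, applied to (14), proves (b). ∎

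Theorem 3.4 gives the expected rate $\mathcal O(T^{-1/4})$. This order is optimal for the class, which contains $F(x)-\frac\mu2\|y\|^2$ for every smooth $F$ bounded below [1]. Even for $M=0$, on strongly convex sets, it improves on the $\mathcal O(T^{-1/7})$ guarantee of [6] while removing the warm start and both gradient bounds.

With exact gradients, $\tau=1$ and fixed $x$, inequality (10) shows that the dual step reduces $D$ geometrically. Then $S$ also decays geometrically, by the bound on $S$ in the proof of (9). Below the threshold, approximate first-order equilibria can therefore be computed efficiently as well.

### 3.2 Convergence at and above the threshold

We now make no concavity assumption. For $\theta>0$, let $\mathcal C(\theta)$ be the class of problems on $\mathcal Y=B(0,R)$ such that:

- Assumption 2 holds with $L_{y,0}=0$ and $L_{y,1}=\theta/R$;
- $\nabla_y\mathcal L$ never vanishes;
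- $\Phi(x^0)-\inf_x\mathcal L(x,0)\le\Delta_0<\infty$.

By Grönwall's inequality, the second condition excludes only objectives that do not depend on $y$. Define

$$
\omega(\theta)=\begin{cases}0,&\theta\le1,\\ \text{the positive root of }\ \omega=\sin(\theta\omega),&1<\theta<\pi/2,\\ 1,&\theta\ge\pi/2,\end{cases}
$$

and

$$
\mathcal E(d)=L_{x,0}\int_0^de^{L_{x,1}s}\,ds,\qquad \epsilon_*=\mathcal E\bigl(R\,\omega(\theta)\bigr).
$$

The function $\omega$ is continuous, and $\omega(\theta)\sim\sqrt{6(\theta-1)}$ as $\theta\downarrow1$.

**Lemma 3.5.** Let $\mathcal L\in\mathcal C(\theta)$ and $\varphi\in(0,\pi/2)$, with $\theta\le\varphi/\sin\varphi$. Let $\bar y$ maximize $\mathcal L(x,\cdot)$ over $B(0,\cos\varphi)$. Then every KKT point $y$ of $\mathcal L(x,\cdot)$ on $B(0,1)$ satisfies $\|y-\bar y\|\le\sin\varphi$.

*Proof.* Put $\bar\theta=\varphi/\sin\varphi$ and $\hat g=g/\|g\|$. Along a unit-speed segment, $\hat g$ moves on the sphere with speed at most $\bar\theta$. The KKT conditions read $y=\hat g(y)$ and $\bar y=\cos\varphi\,\hat g(\bar y)$. The angle $\chi\in[0,\pi]$ between $y$ and $\bar y$ therefore satisfies

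$$
\chi^2\le\bar\theta^2\|y-\bar y\|^2=\bar\theta^2(1+\cos^2\varphi-2\cos\varphi\cos\chi).
$$

The two outer expressions agree at $\chi=\varphi$. For $\chi>\varphi$, their difference has derivative $2\chi-2\bar\theta^2\cos\varphi\sin\chi$. This is positive because $\bar\theta\cos\varphi<1$ and $\bar\theta\sin\chi\le\chi$. Hence $\chi\le\varphi$, and $\|y-\bar y\|^2\le1-\cos^2\varphi$. ∎

**Theorem 3.6.** Let $\mathcal L\in\mathcal C(\theta)$ and let Assumption 5 hold. Algorithm 1, run on a suitable concentric ball, returns $\hat x$ with

$$
\mathbb E\max_{p\in\partial\Phi(\hat x)}\|p\|\le\epsilon_*+\epsilon .
$$

As $\epsilon\to0$, it uses $\mathcal O(\epsilon^{-4})$ oracle calls if $\theta\ne1$, and $\operatorname{poly}(1/\epsilon)$ calls if $\theta=1$. The constants depend only on $\theta,R,L_{x,0},L_{x,1},\Delta_0$ and $\sigma$.

*Proof.* Assumption 3 holds with $\mu=0$ and $M=\theta$. On every smaller concentric ball, Assumption 1 holds with $\Delta=\Delta_0$. For $\theta<1$, apply Theorem 3.4 directly. Otherwise choose the ball as follows.

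- If $1<\theta<\pi/2$, use radius $\cos\varphi$ with $\varphi=\theta\omega(\theta)$. Then $\sin\varphi=\omega(\theta)$.
- If $\theta=1$, use radius $\cos\varphi$ with $\varphi=\Theta(\epsilon)$ such that $\mathcal E(\sin\varphi)\le\epsilon/2$.
- If $\theta\ge\pi/2$, use $\{0\}$, regarded as a $1/(2\theta)$-strongly convex set.

In the first two cases, the new threshold parameter is $\theta\cos\varphi\le\varphi\cot\varphi\le1-\varphi^2/3$. In the third it is $1/2$. Thus Theorem 3.4 gives

$$
\mathbb E\|\nabla_x\mathcal L(\hat x,\bar y(\hat x))\|\le e^{-L_{x,1}}\epsilon/2
$$

within the stated budget, where $\bar y$ is the maximizer on the smaller ball.

Every maximizer $y$ on the original ball lies within distance $d$ of $\bar y$. Here $d=\sin\varphi$ in the first two cases, by Lemma 3.5, and $d=1$ in the third. Lemma 3.1(b) gives

$$
\|\nabla_x\mathcal L(\hat x,y)\|\le\mathcal E(d)+e^{L_{x,1}d}\|\nabla_x\mathcal L(\hat x,\bar y)\| .
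$$

The set $\partial\Phi(\hat x)$ is the convex hull of these gradients, which proves the claim. ∎

Above the threshold, the method trains against a weaker adversary whose problem is tractable. Theorem 4.2 shows that no dimension-free method guarantees a better accuracy.

## 4 Lower Bounds

We first show that the threshold is exact for every compact convex set. Let $R(\mathcal Y)$ be the infimum of the radii for which Assumption 4 holds, with $R(\mathcal Y)=\infty$ if there is none.

**Proposition 4.1.** Let $m\ge2$, $M>0$ and $\mu\ge0$. If $MR(\mathcal Y)>1$, some quadratic function of $y$ satisfies Assumptions 2 and 3, with $L_{y,0}=0$ and $L_{y,1}=M$, and has a KKT point that is not a global maximizer.

*Proof.* Choose $r$ with $1/M<r<R(\mathcal Y)$. For $\bar y\in\mathcal Y$ and a unit vector $w\in N_{\mathcal Y}(\bar y)$, let $P$ be the projection onto $w^\perp$ and set

$$
\phi(y)=\langle w,y\rangle+\frac1{2r}\|P(y-\bar y)\|^2 .
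$$

Its Hessian has norm $1/r$, and its gradient has norm at least $1$. A large multiple of $\phi$ therefore satisfies both assumptions, and $\bar y$ is a KKT point.

Suppose that $\bar y$ is a global maximizer for every such pair $(\bar y,w)$. Then

$$
H_{\mathcal Y}(w+\xi)\le\langle\bar y,w+\xi\rangle+\frac r2\|\xi\|^2\qquad\text{for }\xi\perp w .
$$

By homogeneity, the function $\psi(v)=r\|v\|-H_{\mathcal Y}(v)$ satisfies, for all small $\xi\in\mathbb R^m$,

$$
\psi(w+\xi)\ge\langle rw-\bar y,w+\xi\rangle-\mathcal O(\|\xi\|^4),
$$

with equality at $\xi=0$. Along every line that misses the origin, $\psi$ thus has nonnegative lower second symmetric derivative. By Schwarz's criterion it is convex on such lines, and by continuity it is convex everywhere.

It follows that $rw-\bar y$ is a subgradient of $\psi$ at $w$. This says that $\mathcal Y\subseteq B(\bar y-rw,r)$. Each of these balls lies in the corresponding supporting half-space, so their intersection is $\mathcal Y$. This contradicts $r<R(\mathcal Y)$. ∎

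In the next two theorems, a query returns the exact value and gradient at a point of $\mathbb R^n\times\mathcal Y$, and $x^0=0$. The hard instances lie in $\mathcal C(\theta)$. They also satisfy Assumption 3 with $M=\theta/R$ and any prescribed $\mu\ge0$. Strong concavity at points of small gradient therefore does not help above the threshold.

**Theorem 4.2.** Fix $\theta>1$, $R>0$, $L_{x,0}>0$, $L_{x,1}\ge0$, $\mu\ge0$, $0<\epsilon<\epsilon_*$ and $\delta\in(0,1/2)$. There are $c>0$ and $\Delta_0<\infty$, independent of $m$, with the following property. For every $m\ge2$ and every randomized algorithm making at most $\delta e^{c(m-1)}$ queries, some instance in $\mathcal C(\theta)$ with $n=1$ satisfies

$$
\mathbb P\bigl(\operatorname{dist}(0,\partial\Phi(\hat x))>\epsilon\bigr)\ge1-2\delta .
$$

*Proof.* Choose $k\in(1,\min\{\theta,\pi/2\})$ and $\omega'\in(0,\omega(k))$ with $\mathcal E(\omega')>\epsilon$.

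*An extremal planar function.* Let

$$
F(s,t)=-k^{-1}e^{-ks}\cos(kt_+),\qquad \nabla F(s,t)=e^{-ks}(\cos kt_+,\ \sin kt_+).
$$

On each side of $t=0$, the Jacobian of $\nabla F$ has norm $ke^{-ks}$. Hence $\operatorname{lip}\nabla F\le k\|\nabla F\|$.

On the unit disc, $\partial_sF>0$. All maximizers therefore have the form $(\cos\chi,\sin\chi)$ with $|\chi|\le\pi/2$. Along this arc,

$$
\frac{d}{d\chi}F(\cos\chi,\sin\chi)=e^{-k\cos\chi}\sin\bigl(k(\sin\chi)_+-\chi\bigr).
$$

This derivative is positive for $\chi<k\omega(k)$, except at $\chi=0$, and negative for $\chi>k\omega(k)$. So $F$ has a unique maximizer on the disc, with second coordinate $\omega(k)$.

*The instance.* Let $J$ vanish on $(-\infty,0]$ and solve

$$
J'(t)=L'\min\{t_+/t_0,1\}+L_{x,1}J(t).
$$

Take $L'<L_{x,0}$ close to $L_{x,0}$ and $t_0>0$ small, so that $J(\omega')>\epsilon$. Choose a periodic $C^2$ function $\psi$ such that

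$$
|\psi'|\le1,\qquad |\psi''|\le(L_{x,0}-L')/J(1),
$$

and $|\psi'|=1$ on at least a fraction $1-\delta$ of each period. For a unit vector $w\perp e_1$ and a phase $\vartheta$, define

$$
\mathcal L(x,y)=AF(y_1,t)+\psi(x-\vartheta)J(t),\qquad t=\langle w,y\rangle-t_1,
$$

where $A$ is large and $t_1\in(0,1)$ is small.

For the $x$-block,

$$
\operatorname{lip}\nabla_x\mathcal L\le|\psi''|J+|\psi'|J'\le L_{x,0}+L_{x,1}|\nabla_x\mathcal L| .
$$

The value, gradient and gradient Lipschitz constant of the second summand are bounded by some $A_0$ independent of $A,m,w,\vartheta,t_1$. Hence

$$
\|\nabla_y\mathcal L\|\ge Ae^{-k}-A_0,\qquad \operatorname{lip}\nabla_y\mathcal L\le k\|\nabla_y\mathcal L\|+(k+1)A_0 .
$$

For large $A$, the second bound is at most $\theta\|\nabla_y\mathcal L\|-\mu$. This verifies Assumptions 2 and 3. Since $\mathcal L$ is bounded independently of $m$, a suitable $\Delta_0$ exists.

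As $A\to\infty$ and $t_1\to0$, the function $\mathcal L/A$ converges uniformly to $F(y_1,\langle w,y\rangle)$. We may thus fix $A$ and $t_1$, independently of $m$, so that every inner maximizer has $t\ge\omega'$. Every element of $\partial\Phi(x)$ then has absolute value at least $|\psi'(x-\vartheta)|J(\omega')$.

*Hiding the direction.* We use the classical random-direction argument (cf. [12]). Draw $\vartheta$ uniformly from a period, and draw $w$ independently and uniformly from $\{0\}\times\{\pm(m-1)^{-1/2}\}^{m-1}$.

Run the algorithm on the function $AF(y_1,0)$. This run is independent of $(w,\vartheta)$. By Hoeffding's inequality, each query has $\langle w,y\rangle\ge t_1$ with probability at most $e^{-c(m-1)}$, where $c=t_1^2/2$. With probability at least $1-\delta$, no query does, and the run coincides with the run on $\mathcal L$.

The output of the first run also satisfies $|\psi'(\hat x-\vartheta)|=1$ with probability at least $1-\delta$. A union bound and averaging over $(w,\vartheta)$ give the required instance. ∎

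Theorems 3.6 and 4.2 together show that $\epsilon_*$ is exactly the infimum of the accuracies that can be guaranteed on $\mathcal C(\theta)$, for every finite $\Delta_0$, with a number of queries independent of the dimension.

The hardness does not come only from asking for a global inner maximum. Call $(x,y)$ an *$\epsilon$-equilibrium* if $\|\nabla_x\mathcal L(x,y)\|\le\epsilon$ and $S(x,y)\le\epsilon$.

**Theorem 4.3.** Fix $\theta>1$, $R>0$, $L_{x,0}>0$ and $\mu\ge0$. There is $\Delta_0<\infty$ such that the following holds for $n=d$, $m=d+1$ and some $\epsilon=d^{-\mathcal O(1)}$. Every deterministic algorithm that finds an $\epsilon$-equilibrium of each instance in $\mathcal C(\theta)$ needs $2^{d^{\Omega(1)}}$ queries in the worst case.

*Proof.* We reduce from [3, Theorem 6.1]. That theorem concerns functions $f:[0,1]^d\times[0,1]^d\to[-1,1]$ such that $f$ and $\nabla f$ are $1$-Lipschitz. For some $\varepsilon_d=d^{-\mathcal O(1)}\le1$, it states that $2^{d^{\Omega(1)}}$ queries are needed to find $(X,Y)$ with

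$$
\partial_{X_j}f\cdot(X_j-a)\le\varepsilon_d,\qquad \partial_{Y_j}f\cdot(a-Y_j)\le\varepsilon_d\qquad\text{for all }j\text{ and }a\in[0,1].\tag{15}
$$

*Removing the boxes.* Let $\varsigma$ be the logistic function, applied coordinatewise, and let $\gamma=\varepsilon_d^2/4$. Define

$$
V(p,q)=f(\varsigma(p),\varsigma(q))+\frac\gamma2(\|p\|^2-\|q\|^2).
$$

Its gradient is $1$-Lipschitz. We claim that $\|\nabla V(p,q)\|_\infty\le\gamma$ implies (15) at $(X,Y)=(\varsigma(p),\varsigma(q))$.

By symmetry, it suffices to show $X_jb\le\varepsilon_d$ when $b=\partial_{X_j}f>0$. We have $X_j(1-X_j)b\le\gamma(1-p_j)$, so $p_j<1$ and $1-X_j>1/4$. If $p_j\le\log\varepsilon_d$, then $X_jb\le e^{p_j}\le\varepsilon_d$. Otherwise

$$
X_jb\le4\gamma\bigl(1+\log(1/\varepsilon_d)\bigr)\le\varepsilon_d .
$$

*Embedding in a spherical cap.* Fix $r_1\in(0,1/2]$ with $k:=(1-r_1^2)^{-3/2}<\theta$. Define $\beta$ by $\beta(0)=0$ and

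$$
\beta'(r)=\frac{\bar r}{\sqrt{1-\bar r^2}},\qquad \bar r=\min\{r,r_1\}.
$$

Then $z\mapsto\beta(\|z\|)$ has a $k$-Lipschitz gradient, and $\beta'\le1$. Write $y=(s,z)$, put $\iota=\gamma r_1/4$, and define

$$
\mathcal L(x,y)=A\bigl(s+\beta(\|z\|)\bigr)+L_{x,0}\,\iota^2\,V(x/\iota,z/\iota),\qquad A=L_{x,0}+\frac{L_{x,0}+\mu}{\theta-k}.
$$

We have $\operatorname{lip}\nabla_x\mathcal L\le L_{x,0}$ and $\|\nabla_y\mathcal L\|\ge A$. Moreover,

$$
\operatorname{lip}\nabla_y\mathcal L\le kA+L_{x,0}\le\theta\|\nabla_y\mathcal L\|-\mu .
$$

So the instance is admissible, with $\Delta_0=2A+2L_{x,0}$.

Let $(x,y)$ be an $\epsilon$-equilibrium with $\epsilon=L_{x,0}\iota\gamma/4$. Then $\nabla_y\mathcal L=\nu y+(\varepsilon_s,\varepsilon_z)$, where $\|(\varepsilon_s,\varepsilon_z)\|\le\epsilon$, $\nu\ge0$, and $\nu=0$ unless $\|y\|=1$. The first coordinate gives $\nu s=A-\varepsilon_s>0$. Hence $s=\sqrt{1-r^2}>0$ with $r=\|z\|$, and

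$$
L_{x,0}\,\iota\,\nabla_qV=\left[(A-\varepsilon_s)\frac r{\sqrt{1-r^2}}-A\beta'(r)\right]\frac zr+\varepsilon_z .
$$

If $r>r_1$, the component of the right side along $z/r$ is at least $-2\epsilon$. The same component of the left side is at most

$$
L_{x,0}(\iota-\gamma r_1)=-3L_{x,0}\iota<-2\epsilon,
$$

a contradiction. So $r\le r_1$. The bracket then equals $-\varepsilon_s\beta'(r)$, and the right side has norm at most $2\epsilon$.

Together with $\|\nabla_x\mathcal L\|\le\epsilon$, this gives $\|\nabla V\|_\infty\le\gamma$, and hence (15). Each query to $\mathcal L$ requires one query to $(f,\nabla f)$, and $\epsilon=\Theta(\varepsilon_d^4)$. ∎
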